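# A Short Proof that the Base-Matroid is a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a finite matroid with a base $B$, and keep the rank constraints of only those closed sets on which $B$ attains the rank. Dell'Amico, Maffioli and Malucelli proved that these constraints again define a matroid, the *base-matroid*. We prove their theorem with one application of the submodular inequality. The other constraints are relaxed by a submodular penalty instead of being deleted. As a result the proof needs no circuits, no matchings, and no information on unions or intersections of the retained closed sets.

**Key words:** Matroids, Base-Matroid, Submodular Functions

## 1 Introduction

Let $M$ be a matroid on a finite set $E$, with rank function $r$, and fix a base $B$. A closed set $\theta$ is *saturated* when $|B\cap\theta|=r(\theta)$. Let $\mathcal F_B$ consist of the sets having at most $r(\theta)$ elements in each saturated closed set $\theta$. The main theorem of Dell'Amico, Maffioli and Malucelli [3] says that $M_B=(E,\mathcal F_B)$ is a matroid. They use it to solve the inverse matroid problem, and the graphic case is studied further in [8]. Background on matroids can be found in [9, 10].

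The proof in [3] first determines how saturated closed sets behave under union and intersection, and then carries out an exchange argument among them. The theorem can also be deduced from transversal theory [5, 6], or from Edmonds' construction of matroids from submodular functions [4]. These deductions too begin with the structure of the saturated closed sets.

We show that this first stage can be left out. The quantity $r(Z)-|B\cap Z|$, which measures how far a set $Z$ is from being saturated, is itself submodular. Adding a large multiple of it to each rank constraint leaves the saturated constraints unchanged and makes all the others vacuous. One may then take unions and intersections freely, without asking whether the result is saturated or closed. What remains is the classical argument with a maximal tight set, which goes back to Edmonds [4] and which we write out in full.

Section 2 contains the whole proof. Section 3 shows that smaller penalties give a chain of matroids leading from $M$ to $M_B$. Section 4 compares the proof with the earlier ones.

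## 2 Base-matroids

A *matroid* $M=(E,\mathcal F)$ is a finite set $E$ with a family $\mathcal F$ of *independent* subsets such that:

(a.1) the empty set is independent;

(a.2) subsets of independent sets are independent;

(a.3) if $X,Y$ are independent and $|X|>|Y|$, then $Y\cup\{x\}$ is independent for some $x\in X\setminus Y$.

The *rank* $r(Z)$ is the largest size of an independent subset of $Z$. A set is *closed* if adding any further element raises its rank. Put $m=|E|$ and $n=r(E)$, and fix a *base* $B$, that is, an independent set of size $n$. By (a.2), $|B\cap Z|\le r(Z)$ for all $Z\subseteq E$.

The only result we quote is the submodularity of the rank function of $M$ (see [9, Chapter 39]):
$$r(Z)+r(T)\ \ge\ r(Z\cup T)+r(Z\cap T)\qquad\text{for all } Z,T\subseteq E.$$

**Definition 2.1** ([3]) *A set $Z\subseteq E$ is* saturated *if $|B\cap Z|=r(Z)$. We write $M_B=(E,\mathcal F_B)$, where*
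$$\mathcal F_B=\{S\subseteq E:\ |S\cap\theta|\le r(\theta)\ \text{ for every saturated closed set }\theta\}.$$

**Theorem 2.1** ([3]) *For every finite matroid $M$ and every base $B$ of $M$, the pair $M_B$ is a matroid.*

The proof is given in Section 2.2, after a restatement of the definition.

### 2.1 Penalized constraints

For $S,Z\subseteq E$, define the *slack* of $S$ on $Z$ to be the integer
$$s_S(Z)\ =\ r(Z)-|S\cap Z|\ +\ m\,\bigl(r(Z)-|B\cap Z|\bigr). \tag{1}$$
The function $s_S$ is submodular, since it equals $(m+1)r$ minus an additive function of $Z$.

**Property 2.1** *A set $S\subseteq E$ belongs to $\mathcal F_B$ if and only if $s_S(Z)\ge0$ for all $Z\subseteq E$.*

**Proof.** Enlarging $Z$ without changing its rank cannot increase (1), and a maximal such enlargement is closed. So it suffices to test $s_S(Z)\ge 0$ on closed sets $Z$. If $Z$ is saturated, the test reads $|S\cap Z|\le r(Z)$. If it is not, the last term of (1) is at least $m\ge|S\cap Z|$, and every $S$ passes. □

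### 2.2 Proof of Theorem 2.1

**Proof.** Axioms (a.1) and (a.2) are immediate from Definition 2.1. For (a.3), let $X,Y\in\mathcal F_B$ with $|X|>|Y|$. The functions $s_X$ and $s_Y$ are non-negative by Property 2.1.

Since $s_Y(\emptyset)=0$, there is an inclusion-maximal set $T\subseteq E$ with $s_Y(T)=0$. The inequality $s_X(T)\ge 0=s_Y(T)$ says that $|X\cap T|\le|Y\cap T|$. Hence $|X\setminus T|>|Y\setminus T|$, and we can choose $x\in X\setminus(Y\cup T)$.

If $x\in Z$, then $Z\cup T$ properly contains $T$, so $s_Y(Z\cup T)\ge1$. Submodularity gives
$$s_Y(Z)\ \ge\ s_Y(Z\cup T)+s_Y(Z\cap T)-s_Y(T)\ \ge\ 1. \tag{2}$$
Adding $x$ to $Y$ lowers the slack by one on the sets containing $x$ and leaves it unchanged on the others. By (2) all slacks stay non-negative, so $Y\cup\{x\}\in\mathcal F_B$ by Property 2.1. □

## 3 Smaller penalties

This section is a by-product of the proof and is not needed for Theorem 2.1. For an integer $k\ge0$ let
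$$\mathcal F^{(k)}=\bigl\{S\subseteq E:\ |S\cap Z|\le r(Z)+k\,\bigl(r(Z)-|B\cap Z|\bigr)\ \text{ for all }Z\subseteq E\bigr\}. \tag{3}$$

**Theorem 3.1** *For every integer $k\ge0$ the pair $(E,\mathcal F^{(k)})$ is a matroid. Moreover $\mathcal F=\mathcal F^{(0)}\subseteq\mathcal F^{(1)}\subseteq\cdots$, and $\mathcal F^{(k)}=\mathcal F_B$ whenever $k\ge n-1$.*

**Proof.** The bounds in (3) are non-negative and non-decreasing in $k$, which gives (a.1), (a.2) and the inclusions. For (a.3), repeat Section 2.2 with $k$ in place of $m$ in (1), using (3) in place of Property 2.1.

Every independent set of $M$ lies in $\mathcal F^{(0)}$, and taking $Z=S$ gives the converse. Taking $Z$ saturated and closed gives $\mathcal F^{(k)}\subseteq\mathcal F_B$.

Finally, let $k\ge n-1$ and $S\in\mathcal F_B$. As in Property 2.1, only closed sets $Z$ that are not saturated remain to be tested. Such a set has rank at least 1, so its bound in (3) is at least $1+k\ge n$. But $|S|\le n$, because $E$ is saturated and closed. □

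**Example**

The threshold $n-1$ cannot be lowered in general. For $n\ge2$, take the graphic matroid formed by a path $B$ with $n$ edges and a set $S$ of $n$ parallel edges joining its ends. An edge of $S$ is spanned by no proper subset of $B$, so $E$ is the only saturated closed set meeting $S$. Thus $S\in\mathcal F_B$. On the other hand, the constraint (3) for $Z=S$ reads $n\le 1+k$.

## 4 Comparison with earlier proofs

We know of three other routes to Theorem 2.1. Statement numbers from [3] refer to its preprint version.

*The original proof.* In [3], fundamental circuits and skeletons are used to study intersections, unions and closures of saturated sets (Properties 2.1–2.4 there). Assuming that (a.3) fails, the authors attach a largest blocking closed set to each candidate element. They prove that any two of these sets are equal or disjoint (Claim 2.1 there), and obtain a contradiction by summing over the distinct ones. The use of a largest tight set is thus already present in [3]. In Section 2 one set $T$ replaces the whole family, and the preparatory properties are not needed.

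*Transversals.* Let $\gamma(e)$ be the smallest subset of $B$ spanning $e$. One first shows that the saturated closed sets are the sets $\{e:\gamma(e)\subseteq A\}$ with $A\subseteq B$. Membership of $S$ in $\mathcal F_B$ then becomes Hall's condition for the family $(\gamma(e))_{e\in S}$. Hall's theorem [6] turns this into the existence of a matching, as in Theorem 3.1 of [3], and the theorem of Edmonds and Fulkerson [5] says that the matchable sets form a matroid. This route also identifies $M_B$ as a fundamental transversal matroid (see [1, 2]), which ours does not. However, it needs the structural description and two further theorems.

*Lattices.* The shortest earlier route we know starts from the fact that the saturated closed sets form a sublattice of the lattice of closed sets. This follows from the identity $\sigma(A)\cap\sigma(A')=\sigma(A\cap A')$ for $A,A'\subseteq B$, where $\sigma$ denotes closure (see e.g. [7, Section 2]). One then applies Edmonds' construction [4] to the rank function on this sublattice. Written out, the second stage is the tight-set argument of Section 2.2, carried out inside the sublattice. Our saving over this route is its first stage.

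Property 2.1 does not contain that stage in disguise. Its proof looks at one set at a time and is valid for any family satisfying (a.1) and (a.2), whereas the lattice property depends on (a.3). For instance, let $E=\{a,b,c\}$, and let the independent sets be $\emptyset$, the singletons and $B=\{a,b\}$. Then $\{a,c\}$ and $\{b,c\}$ are saturated and closed, but their intersection is not saturated. In Section 2, axiom (a.3) for $M$ enters only through the single inequality (2).

Large penalties are folklore in optimization, and extending a submodular function from a given lattice of sets to all subsets is a familiar device (see [9, Chapter 49]). The step we have not seen elsewhere is the description of $\mathcal F_B$ by the particular function (1), whose submodularity is evident before anything is known about the saturated sets.

## 5 Conclusions

The base-matroid of a finite matroid is defined by one submodular bound, $(m+1)\,r(Z)-m\,|B\cap Z|$, imposed on all subsets $Z$ of the ground set. With this description, the theorem of Dell'Amico, Maffioli and Malucelli follows in full generality from one maximal choice and one submodular inequality.
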